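\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbf{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Multi-to-one dimensional matching\\ when nestedness fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study transferable utility matching between a multidimensional and a one-dimensional population. The type spaces are bounded, neither population charges hypersurfaces, and the surplus is $C^2$ and non-degenerate up to the boundary. Chiappori, McCann and Pass solved this problem by splitting the populations proportionately, provided the splitting sets are nested. We extend their theorem to non-nested models, with errors governed by a defect $\delta$ which is computed directly from the data. Once the surplus is normalized to be convex in the one-dimensional type, their formula for marginal payoffs is correct up to a shift of $2\delta$ in rank. If the multidimensional density is bounded above and the one-dimensional density below, each splitting set misclassifies at most $C\delta$ of the couples, and it misclassifies none where the defect vanishes locally and a margin condition holds. If, in addition, the populations have full support and each potential indifference set has connected sides, every stable matching has a jump of size at least $\delta/C$. Under these last two assumptions, even without density bounds, continuity of the matching implies nestedness, as those authors suspected. An example shows that the linear rates are optimal.
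\end{abstract}

\section{Introduction}

In many markets the two sides are described by different numbers of traits. A leading case is a marriage market in which wives differ in several characteristics and husbands in only one. \citet{CMP16,CMP17}, developing a scheme of \citet{P12}, proposed to solve such models one husband at a time. For each husband $y$, rank the wives by their marginal surplus at $y$, and cut this ranking in the proportion in which $y$ cuts the population of husbands. Their main theorem states that when the resulting sets of wives increase strictly with $y$, a property they call \emph{nestedness}, these cuts describe the unique stable matching.

Nestedness is restrictive. Only pseudo-index surpluses enjoy it for all populations \citep{CMP17}, and it can be destroyed by moving an arbitrarily small mass of husbands. \citet{NP20} give criteria which ensure it, and \citet{AP25} develop a version for finitely many husband types, with applications to screening. For general data, \citet{MP20} characterize the husbands' payoff by a nonlocal equation, and study a class of non-nested models for which it becomes local. These results do not say how far the explicit construction is from the equilibrium when nestedness fails. Neither do general stability estimates for optimal transport, such as those of \citet{LN21} and \citet{DM23}, which give H\"older bounds in integral norms for the quadratic cost.

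The purpose of this paper is to answer that question. We work on bounded type spaces, with a non-degenerate $C^2$ surplus and populations which do not charge hypersurfaces. Whether or not the model is nested, the splitting construction proposes a price for each husband. In a nested model the wives' preferences at these prices are single-peaked. We therefore define the \emph{defect} $\delta$ as the largest fraction of wives who prefer, to one given husband, both some lower and some higher husband. It can be computed without solving the matching problem, and it vanishes exactly when every splitting set is correct.

Our main result, Theorem \ref{T:main}, has three parts, none of which requires nestedness or a twist condition. First, after the surplus has been made convex in $y$ by adding a function of $y$, the proposed marginal prices are correct up to a shift of $2\delta$ in the husbands' ranking. The constant $2$ depends neither on the data nor on the dimension. Second, if the wives' density is bounded above, the husbands' density is bounded below, and the surplus is non-degenerate up to the boundary, then every splitting set puts at most $C\delta$ of the couples on the wrong side. Third, under the lower density bound, a splitting set is \emph{exactly} correct if the defect vanishes near it and the wives' preferences satisfy a margin condition of order $\delta$. Thus part of the solution can remain explicit in a model which is not nested. We do not obtain an exact formula in the remaining part.

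We also prove a converse. \citet{CMP17} suspected that nestedness is necessary for the matching to be continuous; \citet{NP20} record this as a conjecture. \citet{MP20} proved a version for twisted surpluses when both payoffs are $C^2$ and the potential indifference sets are connected, and showed that connectedness cannot simply be dropped. We assume that the populations have full support and that both sides of each potential indifference set are connected. Theorem \ref{T:converse} then proves the conjecture with no twist condition and no smoothness of the payoffs. Under the hypotheses of the second part above, it gives more: the largest jump of any stable matching is at least a constant multiple of $\delta$. Lastly, we present an example, with fixed surplus and fixed wives, which shows that the linear rates for prices, for misclassified couples and for jumps are optimal.

The proofs compare the proposed and the true prices on a superlevel set of their difference. This device goes back to Aleksandrov; see \citet{M95}. The superlevel set may have very many components, and an error of size $\delta$ at each of their endpoints would ruin the estimate. The key observation is that single-peakedness allows us to use just one component. We then count the wives who could be married to husbands in it, as in the easy direction of Hall's marriage theorem.

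\section{Multi-to-one dimensional matching: basic properties}

\subsection{The model}\label{S:model}

Wives belong to a bounded open set $X\subset\R^m$, and husbands to a bounded interval $Y=(\underline y,\bar y)$ of length $|Y|$. They are distributed according to Borel probability measures $\mu$ and $\nu$. Throughout, $\mu$ vanishes on $C^1$ hypersurfaces and $\nu$ has no atoms. We write $\nu(y,y')$ for the mass of the interval $(y,y')$, and $G(y)=\nu(\underline y,y)$. The surplus $s$ is $C^2$ on a neighbourhood of $\overline X\times\overline Y$, and is \emph{non-degenerate}: $D_xs_y\neq0$ on $X\times Y$, where $s_y=\partial s/\partial y$. We fix $L>0$ with $|s_{yy}|\le L$ on $\overline X\times\overline Y$. Some statements use the following additional hypotheses.
\begin{itemize}
\item[(H1)] There is $g_0>0$ such that $\nu(y,y')\ge g_0(y'-y)$ for all $y<y'$ in $Y$.
\item[(H2)] $\mu$ has a bounded Lebesgue density $f$, and $D_xs_y\ne0$ on $\overline X\times\overline Y$.
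\end{itemize}

A \emph{matching} is a measure $\gamma$ on $\overline X\times\overline Y$ with marginals $\mu$ and $\nu$. It is \emph{stable} if and only if it maximizes $\int s\,d\gamma$ \citep{GOZ92}. By Kantorovich duality \citep[Theorems 4.1 and 5.10]{V09}, stable matchings exist, and there are payoffs
\[
u(x)=\max_{y\in\overline Y}\,[s(x,y)-v(y)],\qquad v(y)=\max_{x\in\overline X}\,[s(x,y)-u(x)]
\]
such that $u+v=s$ on the support of every stable matching. We fix any such payoffs and any stable $\gamma$. Points $(x,z)\in\spt\gamma$ are called \emph{couples}. Setting $P_x(y)=s(x,y)-v(y)$, we have
\begin{equation}\label{max}
P_x(z)=\max_{\overline Y}P_x\qquad\text{for every couple }(x,z).
\end{equation}
The function $v$ is Lipschitz, $v+Ly^2/2$ is convex, and $P_x-Ly^2$ is concave. In particular $v$ has one-sided derivatives, and \eqref{max} gives
\begin{equation}\label{foc}
v'(z-)\le s_y(x,z)\le v'(z+)\qquad\text{for every couple with }z\in Y.
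\end{equation}

\subsection{Proportionate splitting}

Let $X_\le(y,\kappa)=\{x\in X\mid s_y(x,y)\le\kappa\}$, and define $X_<$ and $X_>$ in the same way. The \emph{potential indifference sets} $X(y,\kappa)=\{x\in X\mid s_y(x,y)=\kappa\}$ are $C^1$ hypersurfaces, hence $\mu$-negligible. We call $\kappa$ a \emph{splitting level} at $y$ if $\mu[X_\le(y,\kappa)]=G(y)$. These levels form an interval with endpoints $k^-(y)\le k^+(y)$. The model is \emph{nested} if both maps $y\mapsto X_\le(y,k^\pm(y))$ are non-decreasing and
\[
X_\le(y,k^+(y))\subset X_<(y',k^-(y'))\qquad\text{whenever }\nu(y,y')>0.
\]

\begin{theorem}[\citealp{CMP16,CMP17}]\label{T:CMP}
If $X$ is connected and the model is nested, the stable matching is unique. It is induced by the map $F$ which equals $y$ on $X(y,k^+(y))$. If $\spt\nu$ is connected, $F$ agrees $\mu$-a.e.\ with a continuous map on $X$.
\end{theorem}

From now on nestedness is not assumed. We fix splitting levels $k(y)$, lying between the minimum and the maximum of $s_y(\cdot,y)$ on $\overline X$, such that $k(y)+Ly$ is non-decreasing. The smallest splitting level in that range has this property, because
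\begin{equation}\label{incl}
X_\le(y',\kappa)\subset X_\le(y,\kappa+L|y'-y|)\qquad(y,y'\in Y).
\end{equation}
We call $B_y=X_\le(y,k(y))$ the \emph{splitting set} of $y$. The construction predicts that the wives in $B_y$ are those who marry below $y$. It errs on the couples in
\[
R_y^+=\{(x,z)\mid x\in B_y,\ z>y\},\qquad R_y^-=\{(x,z)\mid x\in X\setminus B_y,\ z<y\}.
\]
These two sets have the same mass, since $\mu[B_y]=G(y)$. The \emph{misclassified mass} is $M(y)=\gamma[R_y^+]+\gamma[R_y^-]$. Clearly
\begin{equation}\label{lower}
\mu[B_y\setminus B_{y'}]\le M(y)+M(y')\qquad(y<y').
\end{equation}

Reversing the orientation of $Y$ preserves our hypotheses, replaces $k(y)$ by $-k(-y)$, and exchanges each splitting set with its complement up to a null set. This is what we mean below by \emph{symmetry}.

\subsection{Measuring the failure of nestedness}

Let $v_0$ be an antiderivative of $k$ on $\overline Y$; this is the price schedule proposed by the construction. Put
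\[
\varphi_x(y)=s(x,y)-v_0(y),\qquad w=v-v_0,\qquad\text{so that}\quad\varphi_x=P_x+w .
\]
The wives who, at the proposed prices, would leave $y$ for a lower or for a higher husband form the open sets
\begin{align*}
W_y^-&=\{x\in X\mid \varphi_x(t)>\varphi_x(y)\text{ for some }t\in[\underline y,y)\},\\
W_y^+&=\{x\in X\mid \varphi_x(t)>\varphi_x(y)\text{ for some }t\in(y,\bar y]\}.
\end{align*}

\begin{definition}[Nestedness defect]
For $y\in Y$ let $D_y=W_y^-\cap W_y^+$ and $\delta(y)=\mu[D_y]$. The \emph{defect} of the model is $\delta=\sup_{y\in Y}\delta(y)$.
\end{definition}

Since $\varphi_x'=s_y(x,\cdot)-k$ almost everywhere, each $x\in D_y$ belongs to $B_t\setminus B_{t'}$ for a set of pairs $t<y<t'$ of positive area. Thus $\delta(y)$ counts only wives who witness a failure of nestedness across $y$. By Fubini's theorem,
\begin{equation}\label{zero}
\mu[B_t\setminus B_{t'}]=0\ \text{ for all }t<y<t'\qquad\Longrightarrow\qquad\delta(y)=0 .
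\end{equation}
In particular nested models have $\delta=0$. We use the conventions $W^+_{\underline y}=X$ and $\delta(\underline y)=0$.

\begin{lemma}[Counting wives]\label{L:count}
Let $y\in Y$.
\begin{itemize}
\item[(i)] For $\mu$-a.e.\ $x\in B_y$ we have $s_y(x,y)<k(y-)$ and $x\in W_y^-$. For $\mu$-a.e.\ $x\notin B_y$ we have $s_y(x,y)>k(y+)$ and $x\in W_y^+$.
\item[(ii)] For $\mu$-a.e.\ $x\notin D_y$, all maximizers of $\varphi_x$ lie strictly below $y$ if $x\in B_y$, and strictly above $y$ otherwise.
\item[(iii)] If $\underline y\le p<y$, then $\mu[W_p^+\cap W_y^-]\le\nu(p,y)+\delta(p)+\delta(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t$ tend to $y$ from either side in $\mu[B_t]=G(t)$. Dominated convergence shows that $k(y-)$ and $k(y+)$ are splitting levels at $y$. Hence $\{k(y-)\le s_y(\cdot,y)\le k(y+)\}$ is negligible. The one-sided derivatives of $\varphi_x$ at $y$ are $s_y(x,y)-k(y\pm)$, and (i) follows. Almost every $x\in B_y\setminus D_y$ therefore lies in $W_y^-\setminus W_y^+$, which together with symmetry gives (ii).

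By (i), $\mu[W_y^-]+\mu[W_y^+]=1+\delta(y)$ and $\mu[W_y^+]\ge1-G(y)$. So $\mu[W_y^-]\le G(y)+\delta(y)$. Likewise $\mu[W_p^+]\le1-G(p)+\delta(p)$, also when $p=\underline y$. Almost every $x\notin W_p^+$ lies in $W_p^-$, so that $\varphi_x(t)>\varphi_x(p)\ge\varphi_x(y)$ for some $t<p$, and thus $x\in W_y^-$. Therefore $W_p^+\cup W_y^-$ has full measure, and inclusion--exclusion gives (iii).
\end{proof}

Let $F_0(x)$ be the smallest maximizer of $\varphi_x$ on $\overline Y$. Part (ii) says that
\begin{equation}\label{F0}
\mu\big[\{F_0\le y\}\,\triangle\,B_y\big]\le\delta(y).
\end{equation}

\begin{proposition}[Models with no defect]\label{P:zero}
We have $M\equiv0$ if and only if $\delta=0$. In that case the stable matching is unique and is induced by $F_0$.
\end{proposition}

\begin{proof}
If $M\equiv0$, then $\delta=0$ by \eqref{lower} and \eqref{zero}. If $\delta=0$, then $F_0$ pushes $\mu$ forward to $\nu$ by \eqref{F0}. Since $\int v_0\,d\nu$ does not depend on the matching, the stable matchings are then exactly those which give almost every $x$ a maximizer of $\varphi_x$. Lemma \ref{L:count}(ii) yields $M\equiv0$. Applied to all rational $y$, it also shows that this maximizer is unique for almost every $x$.
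\end{proof}

\section{Stable matchings for non-nested data}

Proposition \ref{P:zero} recovers the optimality and uniqueness assertions of Theorem \ref{T:CMP}. Our main theorem describes the stable matchings for any value of $\delta$. Whenever (H1) holds we set
\[
h=2\delta/g_0 .
\]

\begin{theorem}[Optimality of proportionate splitting up to the defect]\label{T:main}
Under the assumptions of Section \ref{S:model}, every stable matching has the following properties.
\begin{itemize}
\item[(a)] If $y<y'$ in $Y$ and $\nu(y,y')>2\delta$, then
\begin{equation}\label{main}
k(y+)\le v'(y'-)+L(y'-y),\qquad v'(y+)\le k(y'-)+L(y'-y).
\end{equation}
In particular, under (H1),
\begin{equation}\label{sandwich}
k(y-h)-Lh\le v'(y)\le k(y+h)+Lh,
\end{equation}
each inequality holding for a.e.\ $y\in Y$ for which the argument of $k$ lies in $Y$.
\item[(b)] Under (H1) and (H2) there is a constant $C$, depending only on $s$, $X$, $Y$, $\|f\|_\infty$ and $g_0$, such that
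\[
\sup_{y\in Y}M(y)\le C\delta ,
\]
and such that every couple $(x,z)$ with $z\in Y$ splits the population almost proportionately:
\begin{equation}\label{rank}
\big|\mu[X_\le(z,s_y(x,z))]-G(z)\big|\le C\delta .
\end{equation}
\item[(c)] Assume (H1), and let $y\in Y$ and $r\ge0$. Suppose that $\delta(t)=0$ for all $t\in Y$ with $|t-y|\le r+h$. Suppose also that, for $x\in X$ and $t\in\overline Y$,
\begin{equation}\label{margin}
\varphi_x(y)-\varphi_x(t)>2Lh\,|t-y|\quad\text{if}\quad
\begin{cases}x\in B_y\text{ and }t>y+r,\text{ or}\\ x\notin B_y\text{ and }t<y-r.\end{cases}
\end{equation}
Then $M(y)=0$.
\end{itemize}
\end{theorem}

The hypotheses of (c) involve only the data. To interpret \eqref{margin}, suppose the splitting sets move away from $B_y$ at a speed $\theta>0$. By this we mean that $k(t)-s_y(x,t)\ge\theta(t-y)$ for $x\in B_y$ and $t>y$, and symmetrically for $x\notin B_y$ and $t<y$. Then \eqref{margin} holds with $r=4Lh/\theta$, so the defect need only vanish within a distance of order $\delta$ from $y$.

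If $M$ vanishes on an open interval, almost every couple with $z$ in that interval satisfies $x\in B_t$ for rational $t$ slightly above $z$, and $x\notin B_t$ for rational $t$ slightly below $z$. As $k$ has only countably many discontinuities, this gives $x\in X(z,k(z))$ for almost all such couples. On that interval the iso-husband sets are thus given by the same formula as in Theorem \ref{T:CMP}.

\subsection{Payoffs}

\begin{proof}[Proof of Theorem \ref{T:main}(a)]
By symmetry it suffices to prove the first inequality in \eqref{main}. We suppose it fails and deduce that $\nu(y,y')\le2\delta$.

Choose $\kappa$ with $v'(y'-)+Ly'<\kappa<k(y+)+Ly$, and add the function $t\mapsto Lt^2/2-\kappa t$ to each of $s(x,\cdot)$, $v$ and $v_0$. This does not change $P_x$, $\varphi_x$, $w$ or the splitting sets. We may therefore assume that
\[
s(x,\cdot)\text{ and }v\text{ are convex},\qquad v'(y'-)<0<k(y+).
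\]
In particular $v$ is strictly decreasing on $[\underline y,y']$. Set
\[
c=v(y')-v_0(y),
\]
so that $w(y)>c$. Let $p\in[\underline y,y)$ be the smallest point such that $w>c$ on $(p,y]$. Either $p=\underline y$ or $w(p)=c$.

Consider a couple $(x,z)$ with $x\in X$ and $p<z<y'$, and let $t=\min\{z,y\}\in(p,y]$. We claim that
\begin{equation}\label{key}
\varphi_x(t)>P_x(z)+c=\max_{\overline Y}P_x+c .
\end{equation}
If $z\le y$, this is just $w(z)>c$. If $z>y$, then \eqref{foc} gives $s_y(x,z)\le v'(y'-)<0$, so $s(x,y)>s(x,z)$ by convexity. Hence
\[
\varphi_x(y)>s(x,z)-v_0(y)=P_x(z)+v(z)-v_0(y)>P_x(z)+c,
\]
which proves the claim.

If $p>\underline y$, then $\varphi_x(p)=P_x(p)+c<\varphi_x(t)$ by \eqref{key}, so $x\in W_p^+$. If $p=\underline y$, the same conclusion holds by convention.

Next, outside a $\mu$-null set, Lemma \ref{L:count}(i) shows that either $x\in W_y^-$ or $s_y(x,y)>k(y+)>0$. In the second case convexity gives $s(x,y)<s(x,y')$, and so
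\[
\varphi_x(y)<s(x,y')-v_0(y)=P_x(y')+c<\varphi_x(t).
\]
Then $t<y$, and again $x\in W_y^-$.

Almost all the wives of husbands in $(p,y')$ thus lie in $W_p^+\cap W_y^-$. Lemma \ref{L:count}(iii) now gives
\[
\nu(p,y')\le\mu[W_p^+\cap W_y^-]\le\nu(p,y)+2\delta,
\]
as required. Under (H1), every subinterval of $Y$ longer than $h$ has mass greater than $2\delta$. Letting the length decrease to $h$ in \eqref{main} yields \eqref{sandwich}.
\end{proof}

Since $|s_{yy}|\le L$, inequality \eqref{sandwich} implies
\begin{equation}\label{slopes}
\varphi_x'(t+h)-2Lh\le P_x'(t)\le\varphi_x'(t-h)+2Lh
\end{equation}
for a.e.\ $t$, with the same proviso on the arguments. For a couple with $z>y+h$, integrate the second inequality over $(y+h,z)$ and use $P_x(z)\ge P_x(y+h)$. This gives
\begin{equation}\label{shift}
\varphi_x(z-h)-\varphi_x(y)\ge-2Lh\,(z-h-y).
\end{equation}

\subsection{Matching patterns}

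By \eqref{shift}, a misclassified wife with single-peaked preferences must be nearly indifferent among a range of husbands. The next lemma shows that such wives are rare, whatever the prices.

\begin{lemma}[Few wives are nearly indifferent]\label{L:strip}
Under (H2) there are $\ell\in(0,|Y|]$ and $\Lambda>0$, depending only on $s$, $X$, $Y$ and $\|f\|_\infty$, with the following property. Let $V$ be Lipschitz on $\overline Y$, let $y\in[\underline y,\bar y)$ and $0<\lambda\le\ell$, and set
\[
\sigma(x)=\sup_{t\in\overline Y,\ y<t\le y+\lambda}\frac{s(x,t)-V(t)-s(x,y)+V(y)}{t-y}.
\]
Then $\mu\{\sigma\in J\}\le\Lambda|J|$ for every interval $J$. The same bound holds with $s_y(\cdot,y)$ in place of $\sigma$.
\end{lemma}

\begin{proof}
By compactness and uniform continuity there are $\rho,\ell,a>0$, with $\ell\le|Y|$, for which the following holds. For each $(x_0,y)\in\overline X\times\overline Y$ there is a unit vector $e$ such that $e\cdot D_xs_y(x,t)\ge a$ whenever $|x-x_0|<\rho$, $t\in\overline Y$ and $|t-y|\le\ell$. Within this ball, each quotient defining $\sigma$ increases at rate at least $a$ in the direction $e$. So does $\sigma$, which is finite and lower semicontinuous. Hence $\{\sigma\in J\}$ meets each chord of the ball parallel to $e$ in a set of length at most $|J|/a$. Cover $\overline X$ by $N$ such balls, chosen independently of $y$. Fubini's theorem gives the result with $\Lambda=N\|f\|_\infty(2\rho)^{m-1}/a$. The proof for $s_y(\cdot,y)$ is the same.
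\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(b)]
Fix $y\in Y$, and define $\sigma$ using $V=v_0$ and $\lambda=\ell$. Remove from $R_y^+$ the couples with $\nu(y,z)\le2\delta$, those with $x\in D_y$, and, if $y+\ell\in Y$, those with $x\in D_{y+\ell}$. This removes a mass of at most $4\delta$. Almost every remaining couple has $z\in Y$ and $x\in W_y^-\setminus W_y^+$, so $\sigma(x)\le0$. We bound $\sigma(x)$ from below in three cases.
\begin{itemize}
\item If $z\le y+h$, then \eqref{foc} and \eqref{main} give $s_y(x,z)\ge v'(z-)\ge k(y+)-Lh$. Therefore $\sigma(x)\ge s_y(x,y)-k(y+)\ge-2Lh$.
\item If $y<z-h\le y+\ell$, then $\sigma(x)\ge-2Lh$ by \eqref{shift}.
\item If $z-h>y+\ell$, then $x\notin D_{y+\ell}$ and \eqref{shift} give
\[
\varphi_x(y+\ell)\ge\min\{\varphi_x(y),\varphi_x(z-h)\}\ge\varphi_x(y)-2Lh|Y|.
\]
\end{itemize}
In all cases $-2Lh|Y|/\ell\le\sigma(x)\le0$. By Lemma \ref{L:strip},
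\[
M(y)=2\gamma[R_y^+]\le8\Big(1+\frac{\Lambda L|Y|}{g_0\ell}\Big)\delta .
\]

For \eqref{rank} it suffices, by symmetry, to bound $\mu[X_\le(z,s_y(x,z))]$ from below. We may assume $G(z)>2\delta$. For small $\varepsilon>0$ choose $t\in Y$ with $t<z$ and $\nu(t,z)=2\delta+\varepsilon$, so that $z-t\le h+\varepsilon/g_0$. By \eqref{foc} and \eqref{main}, $k(t)\le s_y(x,z)+L(z-t)$. Then \eqref{incl} gives $B_t\subset X_\le(z,s_y(x,z)+2L(z-t))$, and Lemma \ref{L:strip} yields
\[
G(z)-2\delta-\varepsilon\le\mu[X_\le(z,s_y(x,z))]+2\Lambda L(h+\varepsilon/g_0).
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{Exact iso-husband sets}

\begin{proof}[Proof of Theorem \ref{T:main}(c)]
Let $[\alpha,\beta]=[y-r-h,y+r+h]\cap\overline Y$. A couple in $R_y^+$ with $z>\beta$ would satisfy \eqref{shift}, contradicting \eqref{margin} at $t=z-h$. By symmetry, all couples in $R_y^+\cup R_y^-$ have $z\in[\alpha,\beta]$. By symmetry again, we may assume that
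\begin{equation}\label{mins}
\min_{[\alpha,y]}w\ge\min_{[y,\beta]}w .
\end{equation}
Since $M(y)=2\gamma[R_y^-]$, it is enough to show that $R_y^-$ is negligible.

We first discard some negligible sets of couples. Let $c$ be a rational number with $\min_{[\alpha,y]}w<c<w(y)$. By \eqref{mins}, the component of $\{w>c\}$ containing $y$ is an interval $(p,q)$ with $\alpha<p<y<q<\beta$ and $w(p)=w(q)=c$. Any couple with $z\in(p,q)$ satisfies
\[
\varphi_x(z)>P_x(z)+c\ge\max\{\varphi_x(p),\varphi_x(q)\},
\]
so $x\in W_p^+\cap W_q^-$. As $\delta(p)=\delta(q)=0$, this set has mass at most $\nu(p,q)$ by Lemma \ref{L:count}(iii). The husbands in $(p,q)$ therefore exhaust it; that is,
\[
N_c=\{(x,z)\mid x\in W_p^+\cap W_q^-,\ z\notin(p,q)\}
\]
is $\gamma$-negligible. We show that almost every couple in $R_y^-$ lies in one of these countably many sets.

Almost every such couple satisfies $\varphi_x(z)<\varphi_x(y)$. Indeed, Lemma \ref{L:count}(i) gives $\varphi_x(t)<\varphi_x(y)$ for all $t$ slightly below $y$. If $\varphi_x(z)\ge\varphi_x(y)$, then $x\in D_t$ for some rational $t\in(z,y)\subset[\alpha,\beta]$, and these sets $D_t$ are negligible.

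We can thus choose a rational $c$ with $\varphi_x(z)<P_x(z)+c<\varphi_x(y)$. Then $w(z)<c$, and $c<w(y)$ by \eqref{max}. So $c$ is one of the levels considered above, and $z\notin(p,q)$. Finally, $\varphi_x(p)$ and $\varphi_x(q)$ are both at most $P_x(z)+c<\varphi_x(y)$. Hence $x\in W_p^+\cap W_q^-$ and $(x,z)\in N_c$.
\end{proof}

\subsection{Total surplus}

The proposed prices also give an explicit formula for the total surplus, with an error of second order.

\begin{corollary}[Approximate surplus and assignment]
Assume (H1), and let $K$ be the oscillation of $s_y(x,y)+Ly$ on $X\times Y$. Then
\[
0\le\int_X\max_{\overline Y}\varphi_x\,d\mu+\int_Yv_0\,d\nu-\int s\,d\gamma\le\frac{4K}{g_0}\,\delta^2 .
\]
If (H2) also holds, then $\int|z-F_0(x)|\,d\gamma(x,z)\le(C+1)|Y|\delta$, with $C$ as in Theorem \ref{T:main}(b).
\end{corollary}

\begin{proof}
The lower bound is weak duality. We have $\int s\,d\gamma=\int u\,d\mu+\int v\,d\nu$ and $u(x)\ge P_x(F_0(x))=\max\varphi_x-w(F_0(x))$. By \eqref{F0}, the difference in question is therefore at most
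\[
\int w\circ F_0\,d\mu-\int w\,d\nu=\int_Yw'(y)\big(G(y)-\mu\{F_0\le y\}\big)\,dy\le\delta\int_Y|w'| .
\]
Extend $\tilde k(y)=k(y)+Ly$ to $\R$, using the infimum of $s_y+Ly$ on the left of $Y$ and its supremum on the right. By \eqref{sandwich}, both $\tilde k(y)$ and $v'(y)+Ly$ lie between $\tilde k(y-h)$ and $\tilde k(y+h)$ for a.e.\ $y\in Y$. Since $\tilde k$ is monotone, $\int_Y|w'|\le2hK$.

For the last claim, $\int|z-F_0(x)|\,d\gamma=\int_Y\gamma[\{z\le y\}\triangle\{F_0(x)\le y\}]\,dy$, and the integrand is at most $M(y)+\delta$.
\end{proof}

\section{Continuity of matchings and the necessity of nestedness}

Suppose now that $\spt\mu=\overline X$. Each wife $x\in X$ then has a non-empty compact set of partners $S(x)=\{z\mid(x,z)\in\spt\gamma\}$. We define the \emph{largest jump} of the matching by
\[
j=\sup_{x\in X}\diam S(x).
\]
Since $\spt\gamma$ is compact, $j=0$ if and only if $\gamma$ is induced by a continuous map $F:X\to\overline Y$.

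\begin{theorem}[Failure of nestedness forces jumps]\label{T:converse}
In addition to the assumptions of Section \ref{S:model}, suppose that $\spt\mu=\overline X$ and $\spt\nu=\overline Y$, and that $X_<(y,\kappa)$ and $X_>(y,\kappa)$ are connected or empty for all $y\in Y$ and $\kappa\in\R$.
\begin{itemize}
\item[(a)] Some stable matching is induced by a continuous map if and only if the model is nested.
\item[(b)] Under (H1) and (H2), every stable matching satisfies $\delta\le Cj$, where $C$ depends only on $s$, $X$, $Y$, $\|f\|_\infty$ and $g_0$.
\end{itemize}
\end{theorem}

The connectedness hypothesis holds, for instance, if $X$ is convex and $s_y$ is affine in $x$. Its role in the first step below is inspired by the open-and-closed argument of \citet[Theorem 4]{MP20}.

\begin{proof}
Taking $\kappa$ large shows that $X$ is connected. Since $0<G<1$ on $Y$, two distinct splitting levels at $y$ would enclose a non-empty open set of zero mass. So the splitting level is unique. As $k(y\pm)$ are splitting levels, $k=k^\pm$ is continuous. Whenever we write $P_x'(t)$, it is understood that $v$ is differentiable at $t\in Y$. Concavity of $P_x-Ly^2$ gives
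\begin{equation}\label{semi}
P_x'(t)\le P_x'(t_1+)+2L(t-t_1)\qquad(t_1\le t).
\end{equation}

\emph{Step 1: a dichotomy.} Let $U_t=\{x\in X\mid P_x'(t)>2Lj\}$, which is connected by hypothesis. If $\min S(x)\le t\le\max S(x)$, then \eqref{max} and \eqref{semi} with $t_1=\min S(x)$ show that $x\notin U_t$. Thus $U_t$ is covered by the disjoint open sets $\{\min S>t\}$ and $\{\max S<t\}$, and so lies in one of them. Call $t$ \emph{good} if $U_t\subset\{\min S>t\}$. For this it suffices that a single $x\in U_t$ has a partner above $t$.

\emph{Step 2: consequences of having many good points.} Call $\lambda>0$ \emph{admissible} if every open subinterval of $Y$ of length $\lambda$ contains a good point, and the same is true after reversing the orientation of $Y$. Let $\lambda$ be admissible and set $\eta=2L(j+\lambda)$. We claim that every couple with $x\in X$ satisfies
\begin{equation}\label{peak}
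P_x'(t)\le\eta\quad\text{for }t>z,\qquad P_x'(t)\ge-\eta\quad\text{for }t<z .
\end{equation}
If $z<t\le z+\lambda$, use \eqref{semi} with $t_1=z$. If $t>z+\lambda$, pick a good $t_1\in(t-\lambda,t)$. Since $z<t_1$ we have $x\notin U_{t_1}$, and \eqref{semi} applies again. The second inequality follows by symmetry.

By \eqref{peak}, the wives married below $t$ lie in $X_\le(t,v'(t)+\eta)$, so this set has mass at least $G(t)$. Uniqueness of the splitting level gives $k(t)\le v'(t)+\eta$. By symmetry $|w'|\le\eta$, and therefore
\begin{equation}\label{peak0}
\varphi_x'(t)\le2\eta\quad\text{for a.e.\ }t>z,\qquad\varphi_x'(t)\ge-2\eta\quad\text{for a.e.\ }t<z .
\end{equation}

\emph{Step 3: proof of (a).} One direction is Theorem \ref{T:CMP}. For the other, let $\gamma$ be induced by a continuous $F$, so that $j=0$. Given $(y,y+\lambda)\subset Y$, choose $x\in X$ with $z=F(x)\in(y,y+\lambda)$. Since $P_x(z)\ge P_x(y)$, there is $t\in(y,z)$ with $P_x'(t)\ge0$. By non-degeneracy and the continuity of $F$, some $x'$ near $x$ satisfies $P_{x'}'(t)>0$ and $F(x')>t$. So $t$ is good. By symmetry every $\lambda>0$ is admissible, and \eqref{peak0} holds with $\eta=0$.

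As $k$ is continuous, it follows that $\{F<y\}\subset X_\le(y,k(y))$ for every $y\in Y$. The first set is open, and the interior of the second is $X_<(y,k(y))$ by non-degeneracy. Hence $\{F<y\}\subset X_<(y,k(y))$, and likewise $\{F>y\}\subset X_>(y,k(y))$. For $y<y'$ we conclude that
\[
X_\le(y,k(y))\subset\{F\le y\}\subset\{F<y'\}\subset X_<(y',k(y')),
\]
which is nestedness.

\emph{Step 4: proof of (b).} Let $\lambda_0=2\Lambda Lj/g_0$, with $\Lambda$ and $\ell$ from Lemma \ref{L:strip}. If $\lambda_0\ge\ell$, then $\delta\le1\le\lambda_0/\ell$ and we are done. Otherwise we show that each $\lambda\in(\lambda_0,\ell]$ is admissible.

Given $(y,y+\lambda)\subset Y$, define $\sigma$ as in Lemma \ref{L:strip} with $V=v$. The couples with $z\in(y,y+\lambda)$ satisfy $\sigma(x)\ge0$, and their mass is at least
\[
g_0\lambda>2\Lambda Lj\ge\mu\{0\le\sigma\le2Lj\}.
\]
One of them, with $x\in X$, therefore satisfies $P_x(t')-P_x(y)>2Lj(t'-y)$ for some $t'>y$. If $t'>z$, this inequality remains true with $z$ in place of $t'$, by \eqref{max}. Hence $P_x'(t)>2Lj$ for some $t\in(y,z)$, and this $t$ is good. By symmetry $\lambda$ is admissible.

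Now fix $y\in Y$, and redefine $\sigma$ using $V=v_0$ and the length $\ell$. Let $x\in D_y$ have a partner $z\le y$. Then $\sigma(x)\le2\eta$ by \eqref{peak0}. Moreover $\varphi_x(t')>\varphi_x(y)$ for some $t'>y$. If $t'\le y+\ell$, then $\sigma(x)>0$. If not, \eqref{peak0} gives $\varphi_x(y+\ell)\ge\varphi_x(t')-2\eta|Y|$, so $\sigma(x)\ge-2\eta|Y|/\ell$. By Lemma \ref{L:strip}, these wives have mass at most $4\Lambda\eta|Y|/\ell$. By symmetry the same bound holds for those with a partner $z\ge y$. Letting $\lambda\downarrow\lambda_0$ gives
\[
\delta\le\frac{16\Lambda L|Y|}{\ell}\Big(1+\frac{2\Lambda L}{g_0}\Big)\,j . \qedhere
\]
\end{proof}

\begin{remark}[Connectedness cannot be omitted]
The following is a variant of Example 5 in \citet{MP20}. Take uniform measures on $X=\{x\in\R^2\mid1<|x|<2,\ 0<\arg x<3\pi/2\}$ and $Y=(0,3\pi/2)$, with $s=x_1\cos y+x_2\sin y$. The continuous map $F(x)=\arg x$ is stable, because it maximizes $s(x,\cdot)$ and pushes $\mu$ forward to $\nu$. For $y<\pi/2$, the set $\{F\le y\}$ is not the trace on $X$ of a half-plane, even up to a null set. So $M(y)>0$, and Proposition \ref{P:zero} shows that the model is not nested.
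\end{remark}

\section{An example: a local shortage of husbands}

Let $\mu$ be uniform on $X=(-3,3)\times(-1,1)$, let $Y=(-1,1)$, and take
\[
s(x,y)=x_1y+\tfrac12x_2y^2 .
\]
With uniformly distributed husbands this model is nested. We create a small shortage of husbands near $y=0$. For $0<\varepsilon<1/200$, let $\nu$ have density $1/12$ on $\{|y|<\varepsilon\}$, density $11/12$ on $\{\varepsilon<|y|<2\varepsilon\}$, and density $1/2$ elsewhere. The hypotheses (H1) and (H2), and those of Theorem \ref{T:converse}, hold with constants independent of $\varepsilon$. The following result is proved in the Appendix.

\begin{proposition}[The linear rates are optimal]\label{P:example}
In this model $\varepsilon/2880\le\delta\le\varepsilon$. Moreover:
\begin{itemize}
\item[(i)] \eqref{sandwich} fails if $h$ is replaced by any $h'\in[0,\varepsilon/120)$;
\item[(ii)] $\sup_YM\ge\varepsilon/96$;
\item[(iii)] $j\le150\varepsilon$;
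\item[(iv)] $M(y)=0$ whenever $|y|\ge132\varepsilon$.
\end{itemize}
\end{proposition}

Thus the shift in \eqref{sandwich}, the bound on $M$ in Theorem \ref{T:main}(b), and the bound in Theorem \ref{T:converse}(b) can be improved by constant factors at most. Part (iv) illustrates Theorem \ref{T:main}(c). The matching is discontinuous, and yet the splitting formula is exact for all but a fraction $O(\varepsilon)$ of the husbands.

\section{Conclusion}

Proportionate splitting remains informative without nestedness. In the setting of Section \ref{S:model}, a single number computed from the data bounds its error for marginal payoffs. Under (H1) and (H2), the same number bounds its error for matching patterns and total surplus, and the construction is exact wherever the defect vanishes locally and the margin condition holds. With full supports and connected sublevel and superlevel sets, nestedness is equivalent to continuity of the matching. We have not determined the best constants, nor the exact matching in the region where nestedness fails. Our counting argument uses the fact that an interval has only two endpoints, so a new idea would be needed for multidimensional husbands.

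\appendix
\section{Verification of the example}

\begin{proof}[Proof of Proposition \ref{P:example}]
Here $L=1$, $g_0=1/12$ and $h=24\delta$. The law of $s_y(\cdot,y)=x_1+x_2y$ under $\mu$ has density at most $1/6$. Let $k_0$ be the splitting level for uniform husbands. For $y<y'$, inclusion \eqref{incl} gives
\[
\tfrac12(y'-y)\le\tfrac16\big(k_0(y')-k_0(y)+y'-y\big).
\]
So $k_0$ has slope at least $2$, and $\psi_0(x,y)=s_y(x,y)-k_0(y)$ has slope at most $-1$ in $y$. For $|y|\le2\varepsilon$ we have $k_0(y)=3y$ and $k(y)=6G(y)-3$, while $k=k_0$ elsewhere. It follows that $k(y)=y/2$ on $[-\varepsilon,\varepsilon]$, that $k$ has slope at least $1/2$ everywhere, and that $|k-k_0|\le5\varepsilon/2$.

If $x\in D_y$, then $\varphi_x'(t)<0<\varphi_x'(t')$ for some $t<y<t'$. Hence
\[
-5\varepsilon/2<\psi_0(x,t')\le\psi_0(x,y)\le\psi_0(x,t)<5\varepsilon/2,
\]
which gives $\delta\le5\varepsilon/6$ and $h\le24\varepsilon$. It also gives $t'-t<5\varepsilon$. Since $\psi_0$ decreases, $t$ or $t'$ must lie in $(-2\varepsilon,2\varepsilon)$. So $\delta(y)=0$ for $|y|\ge7\varepsilon$.

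(i) Suppose \eqref{sandwich}, and hence \eqref{slopes}, holds with $h'\ge0$ in place of $h$. Consider the wives with $x_2<1/2$ and $|x_1|<\varepsilon(\frac12-x_2)-2h'$. Their mass is at least $3\varepsilon/16-h'/2$. For each of them $\varphi_x$ is concave, with $\varphi_x'(-\varepsilon)>2h'$ and $\varphi_x'(\varepsilon)<-2h'$. By \eqref{slopes} their partners lie in $[-\varepsilon-h',\varepsilon+h']$, an interval of mass at most $\varepsilon/6+2h'$. Comparing masses gives $h'\ge\varepsilon/120$. Taking $h'=h$ yields $\delta\ge\varepsilon/2880$.

(ii) Up to a null set, $B_{-\varepsilon}\setminus B_\varepsilon=\{x\in X\mid|x_1|<\varepsilon(x_2-\frac12)\}$, which has mass $\varepsilon/48$. Now apply \eqref{lower}.

(iii) Let $t_x\in\overline Y$ maximize an antiderivative of $\psi_0(x,\cdot)$. For $t>t_x+3h+3\varepsilon$, inequality \eqref{slopes} gives
\[
P_x'(t)\le-(t-h-t_x)+5\varepsilon/2+2h<0 .
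\]
By symmetry, all partners of $x$ lie within $3h+3\varepsilon$ of $t_x$. So $j\le150\varepsilon$.

(iv) If $|y|\ge2\varepsilon$, $x\in B_y$ and $t>y$, then $\psi_0(x,y)\le0$, and so
\[
\varphi_x(y)-\varphi_x(t)\ge\tfrac12(t-y)^2-\tfrac52\varepsilon(t-y).
\]
Together with its symmetric counterpart, this gives \eqref{margin} with $r=4h+5\varepsilon$. Theorem \ref{T:main}(c) applies once $|y|\ge7\varepsilon+r+h$, and the right side is at most $132\varepsilon$.
\end{proof}

\end{document}
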